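# Clipped scale-invariant images: Exact estimation error and optimal declipping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately an overexposed scale-invariant image can be recovered from its clipped noisy pixels. The image is a sum of independent dilated copies of a random texture with finite dependence range and exponential moments. The texture may be non-Gaussian and may have edges, and the noise variance is affine in the signal. As the overexposure grows relative to the contrast of one octave, we obtain the minimum mean squared error with its exact constant, under mild growth conditions on the image size and the noise. For a large enough image, this error is linear in the overexposure without noise and logarithmic at the best noise level. For a fixed sensor and such an image, it is attained by an explicit function of the distance to the nearest unsaturated pixel. With weak signal-independent noise, and overexposure comparable to the sensor range, a parameter-free version is asymptotically optimal for every texture in the class.

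*Key words:* clipping; overexposure; signal-dependent noise; scale invariance; optimal inversion; distance transform.

## 1. Introduction

An overexposed region of a noisy image usually contains a few pixels below the saturation level, and these carry information about the intensities above it. Foi [9] turned this fact into a procedure: denoise the clipped data, then invert the map from the true intensity to the clipped expectation. He observed that the gain in range grows with the noise, that fine detail is lost, and that the inversion is unstable. He asked for an optimal inverse accounting for the variance of the estimate, and noted that filters seldom supply this variance.

We solve these problems asymptotically for scale-invariant images. Scale invariance is a basic statistical feature of natural scenes [17], and our model is a dyadic version of those in [15], [6]. For an overexposure $h$ that is large compared with the contrast of one octave, we find the minimum mean squared error (MMSE) over all estimators, and simple estimators that attain it.

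The texture that cannot be resolved acts as additional noise, which pushes pixels back into the range of the sensor. For example, take a sufficiently large two-dimensional image with Gaussian texture of variance $v$ per octave, and Gaussian noise of variance $b=O(h)$. Let $r$ be the distance to the nearest unsaturated pixel. An asymptotically optimal estimate of the intensity above saturation is

$$2\sqrt{(b+v\log_2 r)\log r}.$$

The added term $v\log_2 r$ is also the error variance of this estimate, so the missing variance can be read from the saturation mask. For fixed $b$, the recoverable range with $n$ pixels has order $\log n$, whereas noise alone gives order $\sqrt{\log n}$.

Earlier work addresses different questions. Optimal inverses of the Anscombe transformation were derived in [13] under an assumed law for the denoising error. Saturated regions have been reconstructed by blurring the saturation mask [16] and by neural networks [8]. Stable recovery from clipped linear measurements is studied in [1], and learning from saturated data in [18]. The closest probabilistic results recover a Gaussian free field from its multiplicative chaos [2] or from its values modulo a constant [11]. We know of no earlier determination of the pixelwise error under clipping. Our proofs borrow the barrier and cyclic-shift arguments developed for extremes of branching processes [5], [14].

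Section 2 sets up the models. Section 3 states the theorems, and Section 4 evaluates them in closed form. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Signal-dependent noise and clipping

The pixels form the cube $X=\{1,\dots,2^L\}^d$, and distances are taken in the maximum norm. We place the saturation level at $0$ and the lower clipping level at $-\ell<0$. The observation model of [9], [10] then reads

$$z(x)=y(x)+\sigma(y(x))\,\xi(x),\qquad \sigma^2(u)=\max\{au+b,0\}, \tag{1}$$

$$\tilde z(x)=\max\{-\ell,\min\{z(x),0\}\}. \tag{2}$$

The $\xi(x)$ are independent standard normal variables, independent of $y$. Their density and distribution function are $\phi$ and $\Phi$. A pixel is *unsaturated* if $\tilde z(x)<0$.

We assume $0\le a\le\sqrt b$. Since $a$ is the gain per photon and $b$ is the variance at saturation, this holds whenever saturation corresponds to at least one photon.

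### 2.2. Scale-invariant images

Let $W$ be a stationary separable random field on $\mathbb R^d$ with the following properties.

- **(W1)** $W(0)$ has mean $0$, variance $v>0$ and all exponential moments, and is unbounded below.
- **(W2)** The restrictions of $W$ to two sets at distance at least $1$ are independent.
- **(W3)** For some $\lambda_0,\rho,C>0$ and all $\delta\in(0,1]$,
$$E\exp\Big(\lambda_0\sup_{x,x'\in[0,\delta]^d}|W(x)-W(x')|\Big)\le 1+C\delta^\rho .$$

Given independent copies $W^{(j)}$ of $W$, the image is

$$y(x)=h+\sum_{j=1}^{L}W_j(x),\qquad W_j(x)=W^{(j)}(2^{-j}x). \tag{3}$$

We call $W_j$ the $j$th *layer*. For $x\ne x'$, the covariance of $y$ is $v\log_2(2^L/|x-x'|)+O(1)$, which is the spatial counterpart of a $1/|f|^d$ spectrum.

One example of $W$ is Gaussian white noise convolved with a smooth kernel supported in a unit cube. Another is a sum of indicators of balls of diameter $1$, with Poisson centers and independent centered Gaussian amplitudes. The latter gives a non-Gaussian image with sharp edges at every scale.

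### 2.3. Conventions

The dimension $d$ and the law of $W$ are fixed. Limits are taken along arbitrary sequences of parameters with

$$h\to\infty,\qquad L\to\infty,\qquad L\le h^{3/2},\qquad b\le e^{\sqrt h}, \tag{4}$$

and are uniform in $x\in X$. The bound on $L$ ensures that a typical pixel has intensity $(1+o(1))h$. Every theorem assumes (W1)–(W3) and (1)–(4), unless it states otherwise. The symbol $\sim$ means that the ratio tends to $1$. We write

$$\kappa=d\log 2,\qquad \mathrm{MMSE}(x)=E\big(y(x)-E\{y(x)\mid\tilde z\}\big)^2 .$$

### 2.4. The depth transformation

Let $\Lambda(\theta)=\log Ee^{-\theta W(0)}$ and $\Lambda^*(g)=\sup_{\theta\ge0}\{\theta g-\Lambda(\theta)\}$. By (W1), $\Lambda^*$ is a convex increasing bijection of $[0,\infty)$. Denote its concave inverse by $\gamma$. For the noise, put

$$\nu(\eta)=a\eta+\sqrt{a^2\eta^2+2b\eta}. \tag{5}$$

When $b>0$, this is the inverse of $u\mapsto u^2/(2\sigma^2(u))$ on $[0,\infty)$. The *depth transformation* is

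$$H(k)=\max_{0\le\alpha\le1}\big\{k\gamma(\alpha\kappa)+\nu\big((1-\alpha)\kappa k\big)\big\},\qquad k\ge0. \tag{6}$$

A cube of side $2^k$ has $e^{\kappa k}$ pixels. Formula (6) divides the exponent $\kappa k$ between texture and noise so as to produce the largest downward deviation. Without noise, $H(k)=\gamma(\kappa)k$, the familiar speed of branching random walks [3] and of log-correlated fields [4]. The division of the exponent resembles that in [7].

The function $H$ is an increasing bijection of $[0,\infty)$. Define

$$t=H^{-1}(h),\qquad T=t+\kappa^{-1}\log(1+b). \tag{7}$$

## 3. Declipping scale-invariant images

### 3.1. The minimum error

**Theorem 3.1.** $\mathrm{MMSE}(x)\sim v\min\{L,T\}$.

To first order, the finest $T$ layers are lost and the sum of the others is recovered. Clipping accounts for $t$ of the lost layers. The rest are lost in averaging out the noise.

### 3.2. Declipping by distance

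Let $r(x)$ be the distance from $x$ to the nearest unsaturated pixel, truncated to $[1,2^L]$. Put

$$K(x)=\log_2 r(x),\qquad \hat y(x)=H(K(x)). \tag{8}$$

This estimate is always finite. It uses neither $h$ nor the values of the unsaturated pixels.

**Theorem 3.2.** Suppose that $t\ge h^{2/3}\log^3h$ and that $L\ge(1+\varepsilon)t$ for a fixed $\varepsilon>0$. Then

$$E\big(y(x)-\hat y(x)\big)^2\sim\mathrm{MMSE}(x)\sim vt,$$

and $(y(x)-\hat y(x))/\sqrt{v(1+K(x))}$ converges in law to $\mathcal N(0,1)$.

By (6), $h\le(\gamma(\kappa)+2a\kappa)t+\sqrt{2b\kappa t}$. Hence the condition on $t$ holds if $a\le h^{1/3-\delta}$ and $b\le h^{4/3-\delta}$ for some fixed $\delta>0$. In particular, it holds for every fixed sensor.

### 3.3. Declipping after averaging

Stronger noise calls for averaging. Let $Q\subset X$ be a cube of side $2^k$ containing $x$, and let $\hat p$ be the fraction of unsaturated pixels in $Q$. Define

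$$q(u)=P(z<0\mid y=u),\qquad p_k(u)=E\,q\big(u+W_1(0)+\dots+W_k(0)\big).$$

Applied to the mask, the method of [9] would invert $q$. We invert $p_k$, which includes the unresolved texture: $\check y(x)$ is the point of $[0,2h]$ at which $p_k$ is closest to $\hat p$.

**Theorem 3.3.** Fix $\varepsilon\in(0,1]$. Suppose that $t\le h^{0.7}$ and $k=\lceil(1+\varepsilon)T\rceil\le L$. Then

$$E\big(y(x)-\check y(x)\big)^2\sim(1+\varepsilon)\,vT .$$

Unlike (8), this estimate uses $h$ to select its window and range. The conditions on $t$ in Theorems 3.2 and 3.3 together cover all noise levels allowed by (4).

### 3.4. Exact Poissonian noise

Model (1) is a normal approximation, and our results depend on its far tail. We therefore also treat the exact model

$$z=-\ell+aN+\sigma_0\xi,\qquad N\sim\mathrm{Poisson}\big(\max\{y+\ell,0\}/a\big), \tag{9}$$

where all the variables $N(x)$ and $\xi(x)$ are independent given $y$.

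**Theorem 3.4.** Replace (1) by (9), with $a,\ell>0$ and $\sigma_0\ge0$ fixed. Then Theorems 3.1 and 3.2 hold with $\nu(\eta)=a\eta$ and $T=t$.

### 3.5. Blind declipping

With weak noise, the transformation can be calibrated on the clipped image itself. Define $K'(x)$ as in (8), using the distance to the nearest pixel darker than mid-gray, that is, with $\tilde z<-\ell/2$. Let $M$ be the average of $K'-K$ over $X$, and put

$$\hat y_{\rm blind}(x)=\frac{\ell}{2}\,\frac{K(x)}{\max\{M,1\}}. \tag{10}$$

**Theorem 3.5.** Suppose that $a=0$, that $b=o(\sqrt h)$, and that $\ell/h$ stays between two positive constants. Suppose also that $L\ge(1+\varepsilon)(h+\ell/2)/\gamma(\kappa)$ for a fixed $\varepsilon>0$. Then

$$E\big(y(x)-\hat y_{\rm blind}(x)\big)^2\sim\mathrm{MMSE}(x)\sim vh/\gamma(\kappa).$$

In this regime, two distance transforms match the Bayes estimator that knows the texture law, the exposure and the noise level.

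## 4. Closed-form results

### 4.1. Gaussian texture

If $W$ is Gaussian, then $\gamma(\eta)=\sqrt{2v\eta}$. For $a=0$, the Cauchy–Schwarz inequality gives $H(k)=\sqrt{2\kappa k(b+vk)}$, so (8) is the estimate quoted in the Introduction. For $L\ge T$,

$$\mathrm{MMSE}\sim\frac12\Big(\sqrt{b^2+2vh^2/\kappa}-b\Big)+\frac v\kappa\log(1+b).$$

The first term decreases as the noise increases.

### 4.2. Declipping vs. noise level

Consider any admissible texture, and let $L\ge h/\gamma(\kappa)$. Without noise, $\mathrm{MMSE}\sim vh/\gamma(\kappa)$.

For $a=0$ and $b=h^2$ we have $t\le1/(2\kappa)$, and so $\mathrm{MMSE}\sim(2v/\kappa)\log h$. No noise parameters allowed by (4) do better to first order, because Lemma A.1.1 gives $\kappa T\ge2\log h-C$.

### 4.3. A fixed sensor

For fixed noise parameters, $H(k)/k$ converges to

$$c_A=\max_{0\le\eta\le\kappa}\{\gamma(\eta)+A(\kappa-\eta)\},$$

where $A=2a$ in model (1) and $A=a$ in model (9). Hence $\mathrm{MMSE}\sim vh/c_A$ when $L\ge T$.

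By concavity, $c_A>\gamma(\kappa)$ if and only if $A>\gamma'(\kappa)$. Thus fixed signal-independent noise has no first-order effect, while photon noise helps exactly above a critical gain. For Gaussian texture,

$$c_A=\begin{cases}\sqrt{2v\kappa},&A^2\le v/(2\kappa),\\ A\kappa+v/(2A),&A^2>v/(2\kappa).\end{cases}$$

The recoverable range is $H(L)\sim c_AL$. If $h\le(1-\varepsilon)H(L)$, then $t\le(1-\varepsilon)L$, and (8) has vanishing relative error. If $h\ge(1+\varepsilon)H(L)$, every pixel is saturated with probability tending to $1$. This follows from Lemma A.2.1 with $k=L$ and $m=(1+\varepsilon/2)L$.

Ignoring the texture can lose almost all of this range. For $a=0$ and fixed $b>0$, every nonzero window fraction satisfies $q^{-1}(\hat p)\le\sqrt{2b\kappa L}=o(h)$.

## 5. Discussion and conclusions

For images of the form (3), the transformation $H$ determines the loss of resolution, the optimal error and, for a fixed sensor, the recoverable range. It also provides an inverse that accounts for the variance of the estimate, of the kind requested in [9].

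The results are first-order limits in the number of octaves. A photograph has only about twelve octaves, and we report no experiments. The layers add up, so the model includes edges but not occlusion. Our inverses act on the saturation mask; we do not claim a stable inverse for the output of an arbitrary denoising filter.

## A. Appendix

We first collect basic estimates. We then analyze the two estimators, prove the lower bound, and assemble the theorems.

Fix $x\in X$ and write

$$S_k=\sum_{j\le k}W_j,\qquad U_k=\sum_{k<j\le L}W_j,\qquad h_k=h+U_k(x),$$

$$B_k=\{x'\in X:|x'-x|\le2^k\},\qquad s=\lceil\log^3h\rceil .$$

Thus $y(x)=h_k+S_k(x)$. The $L^2$ norm of a random variable is $\|\cdot\|$, and $\langle\cdot\rangle_Q$ is the average over $Q$.

Constants $c,C>0$ may depend on $d$, on the law of $W$ and on any fixed parameters. For model (9) we take $\nu(\eta)=a\eta$ and read $b$ as $0$.

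An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(h^{-m})$ for every $m$. By Cauchy–Schwarz, such a complement contributes $o(1)$ to the $L^2$ norm of any variable whose fourth moment is polynomially bounded in $h$.

By (W1), a sum $V$ of $m$ distinct layers at one point satisfies

$$Ee^{\theta|V|}\le2e^{C\theta^2m},\qquad0\le\theta\le2. \tag{11}$$

### A.1. Basic estimates

**Lemma A.1.1.** For $\lambda\ge1$,

$$\sqrt\lambda\,H(k)\le H(\lambda k)\le\lambda H(k). \tag{12}$$

The function $H$ is $(2h/t)$-Lipschitz on $[t/2,\infty)$. Moreover, $\kappa T\ge2\log h-C$.

*Proof.* The function $\nu$ satisfies (12). Hence so does the expression maximized in (6), for each $\alpha$, and so does $H$.

For $k'\ge k\ge t/2$, (12) gives

$$H(k')-H(k)\le(k'-k)\frac{H(k)}k,\qquad \frac{H(k)}k\le\frac{H(t/2)}{t/2}\le\frac{2h}t .$$

Finally, $h\le\gamma(\kappa)t+\nu(\kappa t)\le C(1+t)\sqrt{1+b}$. Therefore

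$$\kappa T\ge2\log h+\kappa t-2\log(1+t)-C\ge2\log h-C'.\qquad\square$$

**Lemma A.1.2.** In both noise models there are i.i.d. variables $G(x')\ge0$, independent of the layers, such that:

1. if $y>\nu(G)$, the pixel is saturated;
2. if $G>0$ and $y<\nu(G)$, it is unsaturated;
3. $|\log P(G>\eta)+\eta|\le C\log^2(2+\eta)$ for all $\eta\ge0$.

*Proof.* In model (1), take $G=\min\{\xi,0\}^2/2$. The first two statements follow from the definition of $\nu$, and the third from the normal tail bounds.

In model (9), $q$ is continuous and nonincreasing, and it decreases strictly to $0$ on $[-\ell,\infty)$. Generate $z$ from an independent uniform variable $V$ by the quantile transform. Define $G$ by $q(aG)=V$ if $V<q(0)$, and put $G=0$ otherwise. The first two statements follow, and $P(G>\eta)=q(a\eta)$. With $\lambda=\eta+\ell/a$,

$$\tfrac12\le e^{\lambda}q(a\eta)=\sum_{n\ge0}\frac{\lambda^n}{n!}P(an+\sigma_0\xi<\ell)\le C\sum_{n\ge0}\frac{\lambda^ne^{-cn^2}}{n!}\le Ce^{C\log^2(2+\lambda)} .\qquad\square$$

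**Lemma A.1.3.** The variable $\Omega_k=\max_{B_k}|U_k-U_k(x)|$ satisfies $Ee^{\lambda_0\Omega_k}\le C$. Moreover, w.o.p., for all $1\le k\le L$,

$$|h_k-h|\le h^{4/5},\qquad|W_k(x)|\le s,\qquad\max_{B_{k+s}}|U_k-U_k(x)|\le C_1s^2 .$$

*Proof.* For $j>k$, the set $2^{-j}B_k$ lies in a cube of side $2^{k+1-j}\le1$. Independence and (W3) give

$$Ee^{\lambda_0\Omega_k}\le\prod_{i\ge0}(1+C2^{-\rho i})<\infty .$$

The bound on $h_k$ follows from (11) with $\theta=h^{-3/4}$, and the bound on $W_k(x)$ from (11) with $\theta=1$.

For $k<j\le k+s$, the set $2^{-j}B_{k+s}$ is covered by $2^{ds}$ unit cubes. The supremum of $|W|$ on a unit cube has an exponential tail. Hence $\max_{B_{k+s}}|W_j|\le Cs$ except with probability $e^{-s}$. Sum over these layers and add the bound $\Omega_{k+s}\le s$, which holds w.o.p. Only polynomially many events in $h$ are involved. $\square$

### A.2. The nearest unsaturated pixel

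Put $R_k=\nu(G)-S_k$. This is the depth from which the noise and the first $k$ layers can bring a pixel below saturation.

**Lemma A.2.1.** For $1\le k\le L$ and real $m\ge k$, at every pixel,

$$P(R_k>H(m))\le\exp\big(-\kappa m+C\log^2(2+m)\big).$$

*Proof.* Let $G'=k\Lambda^*(\max\{-S_k/k,0\})$. Chernoff's inequality gives $P(G'\ge\eta)\le e^{-\eta}$. Since $\gamma$ is concave and $\gamma(0)=0$,

$$-S_k\le k\gamma(G'/k)\le m\gamma(G'/m).$$

If $G+G'\le\kappa m$, taking $\alpha=G'/(\kappa m)$ in (6) yields $R_k\le H(m)$.

To bound $P(G+G'>\kappa m)$, split according to the integer part of $\min\{G',\kappa m\}$. There are at most $\kappa m+1$ terms. By independence and Lemma A.1.2, each is at most $\exp(-\kappa m+C\log^2(2+m))$. $\square$

**Lemma A.2.2.** There is a constant $k_0$ such that, for $k_0\le k\le L$, a cube $Q\subset X$ of side $2^k$ contains a pixel with $G>0$ and $R_k\ge H(k)$ with probability at least $e^{-C\log^2k}$.

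*Proof.* Let $\alpha$ attain the maximum in (6), and put $g=\gamma(\alpha\kappa)$. Let $\mathcal A(x')$ be the event

$$-S_j(x')\ge jg\quad(1\le j\le k),\qquad G(x')>(1-\alpha)\kappa k .$$

On this event, $x'$ has the required properties. Let $Y$ count the points of $Q$ at which it occurs.

*First moment.* Tilt the law of $-W(0)$ exponentially so that its mean is $g$. Since $0\le g\le\gamma(\kappa)$, the tilting parameter lies in a fixed compact set. The tilted variances are therefore bounded away from zero, and the third absolute moments are bounded.

By the Berry–Esseen theorem, there is a constant $D$ such that $0\le-S_k-kg\le D$ has tilted probability at least $k^{-1/2}$ for all large $k$. Undoing the tilt gives

$$P(-S_k\ge kg)\ge ck^{-1/2}e^{-\alpha\kappa k}.$$

If $k$ numbers have a nonnegative sum, some cyclic shift of them has only nonnegative partial sums. Apply this to the i.i.d. variables $-W_j-g$. It shows that imposing all $k$ inequalities costs at most a factor $k$. With Lemma A.1.2, we obtain $P(\mathcal A(x'))\ge e^{-\kappa k-C\log^2k}$, and hence $EY\ge e^{-C\log^2k}$.

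*Second moment.* Let $2^j\le|x'-x''|<2^{j+1}$, where $0\le j<k$. By (W2), the pair $(S_j(x''),G(x''))$ is independent of $\mathcal A(x')$. Therefore

$$P(\mathcal A(x'')\mid\mathcal A(x'))\le e^{-\alpha\kappa j}\,e^{-(1-\alpha)\kappa k+C\log^2k}\le e^{-\kappa j+C\log^2k}.$$

For a given $x'$ there are at most $4^de^{\kappa j}$ such points $x''$. Summing over $j$ gives $EY^2\le e^{C\log^2k}EY$. The result follows from $P(Y>0)\ge(EY)^2/EY^2$. $\square$

**Proposition A.2.3.** Assume the hypotheses of Theorem 3.2, in either noise model. For each fixed $\delta>0$, w.o.p. $|K(x)-t|\le\delta t$. Moreover,

$$\big\|y(x)-H(K(x))-S_{\lceil t\rceil}(x)\big\|=o(\sqrt t). \tag{13}$$

*Proof.* Consider the integers $k_0\le k\le L-s$. By Lemma A.2.1 and a union bound, w.o.p. $R_k\le H(k+s)$ on $B_k$ for all these $k$.

The set $B_{k+s}$ contains $2^{d(s-1)}$ cubes of side $2^k$ at mutual distances greater than $2^k$. The events of Lemma A.2.2 for these cubes are independent. They all fail with probability at most $\exp(-2^{d(s-1)}e^{-C\log^2L})$. Thus w.o.p. every $B_{k+s}$ contains a pixel with $G>0$ and $R_k\ge H(k)$.

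Write $K=K(x)$ and note that $y-\nu(G)=h+U_k-R_k$. By Lemmas A.1.2 and A.1.3, w.o.p. the following implications hold for all these $k$ at once:

$$h_k>H(k+s)+C_1s^2\ \Longrightarrow\ K>k, \tag{14}$$

$$h_k<H(k)-C_1s^2\ \Longrightarrow\ K\le k+s. \tag{15}$$

We may take $\delta<\min\{\varepsilon/2,1/4\}$. Apply (14) with $k=\lceil(1-\delta)t\rceil$, and (15) with $k=\lfloor(1+\delta)t\rfloor-s$. Their premises hold by (12), because $s=o(t)$ and $|h_k-h|\le h^{4/5}$. This proves $|K-t|\le\delta t$.

Now put $k=\lceil K\rceil$ and $k'=k-s-1$. The conclusion of (14) fails at $k$, and that of (15) fails at $k'$. Hence

$$h_k\le H(k+s)+C_1s^2,\qquad h_{k'}\ge H(k')-C_1s^2 .$$

Also $|h_k-h_{k'}|\le s(s+1)$. By the Lipschitz bound in Lemma A.1.1,

$$|h_{\lceil K\rceil}-H(K)|\le C(s^2+sh/t)=o(\sqrt t).$$

The last step uses $t\ge h^{2/3}\log^3h$.

We have $y(x)-h_{\lceil K\rceil}=S_{\lceil K\rceil}(x)$. Doob's inequality, applied forward and backward from $\lceil t\rceil$, gives

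$$\Big\|\max_{|j-t|\le\delta t+1}|S_j(x)-S_{\lceil t\rceil}(x)|\Big\|\le4\sqrt{v(\delta t+2)} .$$

The exceptional event is negligible, since $H(K)\le hL/t$. As $\delta$ is arbitrary, (13) follows. $\square$

### A.3. Averaging the mask

**Lemma A.3.1.** Let $f>0$, and let $\log f$ be $\theta$-Lipschitz, with $\theta$ below a sufficiently small constant. For a cube $Q$ of side $2^k$, put $Z=\langle f(S_k)\rangle_Q/Ef(S_k(0))$. Then $\|Z-1\|\le C\theta$.

*Proof.* We adapt the $L^2$ argument for multiplicative cascades [12]. Let $f_j(u)=Ef(u+S_j(0))$. Each $\log f_j$ is $\theta$-Lipschitz. Put $V_j=S_k-S_j$ and

$$D_j=f_{j-1}(V_j+W_j)-f_j(V_j),\qquad\text{so that}\qquad\sum_{j=1}^kD_j=f(S_k)-f_k(0).$$

Given the layers above $j$, the variables $D_j(x')$ are centered, and two of them at distance at least $2^j$ are independent. Hence

$$\|\langle D_j\rangle_Q\|^2\le2^{d(j+1-k)}\|D_j(0)\|^2 .$$

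The Lipschitz property gives $|\log(f_{j-1}(u+w)/f_j(u))|\le\theta(|w|+C)$. So $\|D_j\|\le C\theta\|f_j(V_j)\|$. It also gives

$$f_j(V_j)\le f_j(0)e^{\theta|V_j|},\qquad f_k(0)=Ef_j(V_j)\ge f_j(0)/Ee^{\theta|V_j|}.$$

By (11), $\|f_j(V_j)\|\le Ce^{C\theta^2(k-j)}f_k(0)$. Therefore

$$\|Z-1\|\le C\theta\sum_{i\ge0}2^{-di/2}e^{C\theta^2i}\le C'\theta.\qquad\square$$

**Proposition A.3.2.** Under the hypotheses of Theorem 3.3, $\|\check y(x)-h_k\|=o(\sqrt k)$.

*Proof.* Here $b>0$, since otherwise $t=h/\gamma(\kappa)$. Also $c\log h\le k\le Ch^{0.7}$. Put $w(u)=u/\sigma(u)$, so that $q=\Phi(-w)$ wherever $\sigma>0$. The function $q$ is continuous and nonincreasing on $\mathbb R$, and $p_k$ is continuous and strictly decreasing on $[0,2h]$.

*Step 1: the slope of the response.* We have $h-\gamma(\kappa)t\le\nu(\kappa t)\le h$, and $\nu$ satisfies (12). Hence $w(h)^2/2=\nu^{-1}(h)\sim\kappa t$. Define

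$$\beta=\frac{1+w(h)}{\sigma(h)}=\frac{w(h)(1+w(h))}{h}.$$

Then $\beta\le Ch^{-0.3}$. Since $\sigma^2(h)=b+a\,w(h)\sigma(h)\le\sqrt b\,(1+w(h))\sigma(h)$, we also have $\beta\ge b^{-1/2}$.

For $u\ge0$, the derivative $w'(u)$ lies between $1/(2\sigma(u))$ and $1/\sigma(u)$. For $w\ge0$, the ratio $\phi(w)/\Phi(-w)$ is comparable to $1+w$. Consequently

$$c\beta\le-(\log q)'\le C\beta \tag{16}$$

on $[h/2,2h]$. Let $q^*$ equal $q$ on this interval, and continue $\log q^*$ along its tangents outside. Then $q^*$ and $p^*(u)=Eq^*(u+S_k(0))$ satisfy (16) on all of $\mathbb R$.

For $|u-h|\le h/4$, (11) gives

$$|p_k(u)-p^*(u)|\le2E\big\{e^{C\beta|S_k|};\,|S_k|>h/4\big\}\le4e^{Ck-h/4}.$$

On the same range, Jensen's inequality gives $p^*(u)\ge q(u)e^{-C\beta\sqrt k}\ge e^{-Ch^{0.7}}$. Since $\beta\ge e^{-\sqrt h/2}$, it follows that

$$|\log p_k(u)-\log p^*(u)|\le\beta\qquad(|u-h|\le h/4). \tag{17}$$

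*Step 2: the sensor noise.* By (11), a union bound and Lemma A.1.3, w.o.p. $|y-h|\le3h^{4/5}$ throughout $Q$. On this event, $\bar q=\langle q(y)\rangle_Q\ge ce^{-(1+\varepsilon/2)\kappa t}$. Hence

$$|Q|\,\bar q\,\beta^2\ge ce^{\varepsilon\kappa T/2}\ge h^{c}.$$

Given $y$, the count $|Q|\hat p$ is a sum of independent Bernoulli variables with total mean $|Q|\bar q$. The multiplicative Chernoff bound gives $|\log(\hat p/\bar q)|\le2\beta$ w.o.p.

*Step 3: the texture.* Let $Z=\langle q^*(h_k+S_k)\rangle_Q/p^*(h_k)$. By Step 2 and (16), w.o.p.

$$|\log\hat p-\log p^*(h_k)|\le|\log Z|+C\beta(1+\Omega_k).$$

Put $\Delta=C_2(|\log Z|/\beta+1+\Omega_k)$, with $C_2$ large. If $\Delta\le h/8$, then (16) and (17) give $p_k(h_k+\Delta)<\hat p<p_k(h_k-\Delta)$, so $|\check y-h_k|\le\Delta$. Otherwise $|\check y-h_k|\le2h\le16\Delta$.

It remains to bound $\log Z$. Lemma A.3.1, applied conditionally on $h_k$, gives $\|Z-1\|\le C\beta$. By Jensen's inequality and (11), $E\exp(\langle|S_k|\rangle_Q/\sqrt k)\le C$. So w.o.p. $\langle|S_k|\rangle_Q\le s\sqrt k$, and then

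$$\log Z\ge-C\beta\langle|S_k|\rangle_Q-\log Ee^{C\beta|S_k|}\ge-C(1+\beta^2ks^2).$$

Treating $Z\ge1/2$ and $Z<1/2$ separately, we obtain w.o.p.

$$|\log Z|\le C(1+\beta^2ks^2)\,|Z-1|.$$

Thus $\|\check y-h_k\|\le C(1+\beta^2ks^2)$. This is $o(\sqrt k)$, because $\beta^2\sqrt k\le Ch^{-1/4}$. $\square$

### A.4. The lower bound

**Proposition A.4.1.** In both noise models, $\mathrm{MMSE}(x)\ge(1-o(1))\,v\min\{L,T\}$.

*Proof.* Fix a small $\delta>0$. We shall choose $k\to\infty$ and an array $z'$ with two properties:

- the pair $(z',h_k)$ is independent of $S_k(x)$;
- the joint law of $z'$ and the layers is within $o(1)$, in total variation, of that of $\tilde z$ and the layers.

These properties imply, for any estimator $F$ and fixed $\lambda>0$,

$$\begin{aligned}P\big(|y(x)-F(\tilde z)|>\lambda\sqrt{vk}\big)&\ge P\big(|S_k(x)+h_k-F(z')|>\lambda\sqrt{vk}\big)-o(1)\\&\ge2\Phi(-\lambda)-o(1).\end{aligned}$$

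The last step uses the central limit theorem, whose convergence is uniform over intervals, and the fact that a centered interval has the largest normal probability among intervals of its length. Integrating against $2\lambda\,d\lambda$ and applying Fatou's lemma gives $\mathrm{MMSE}(x)\ge(1-o(1))vk$.

By passing to subsequences, we may assume that one of the following cases holds throughout.

*Case 1: $\log(1+b)\le\delta\kappa t$.* Then $T\le(1+\delta)t$, so $t\to\infty$. Take $k=\lfloor(1-\delta)\min\{L,t\}\rfloor$ and $m=(1-\delta/2)t$.

By Lemma A.2.1 and (12), with probability tending to $1$,

$$R_k\le H(m)\le h\sqrt{1-\delta/2}\quad\text{on }B_k .$$

By Lemma A.1.3, w.o.p. $h+U_k\ge(1-o(1))h$ on $B_k$. Thus all of $B_k$ is saturated with probability tending to $1$.

Let $z'=0$ on $B_k$ and $z'=\tilde z$ elsewhere. The total variation property follows. Independence follows from (W2), since the first $k$ layers outside $B_k$ are independent of their values at $x$.

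*Case 2: $\log(1+b)>\delta\kappa t$.* This occurs only in model (1). Here $T\le C\log(1+b)$, so $b\to\infty$ and $T\le C\sqrt h$. Take $k=\lfloor(1-\delta)\min\{L,T\}\rfloor$.

Let $z'=\tilde z$ outside $B_k$. On $B_k$, generate $z'$ by (1)–(2) from the constant intensity $h_k$. Independence holds as before.

By (11) and Lemma A.1.3, with probability tending to $1$,

$$\max_{B_k}|y-h_k|\le Ck,\qquad|h_k-h|\le h^{4/5}. \tag{18}$$

All intensities $u$ involved are then $(1+o(1))h$. Since $\nu(\kappa t)\le h$, they satisfy $w(u)^2/2\ge(1-o(1))\kappa t$, where $w(u)=u/\sigma(u)$.

The score of one unclipped observation with respect to $u$ is

$$\psi=\frac{\xi}{\sigma(u)}+\frac{a(\xi^2-1)}{2\sigma^2(u)},\qquad|\psi|\le\frac{1+\xi^2}{\sqrt b}.$$

Writing $w=w(u)$, the Fisher information of $\min\{z,0\}$ is

$$E\{\psi^2;\xi<-w\}+\frac{(E\{\psi;\xi<-w\})^2}{\Phi(w)}\le2E\{\psi^2;\xi<-w\}\le\frac Cb\,e^{-(1-\delta/2)\kappa t}\le Ce^{-(1-\delta/2)\kappa T}.$$

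The squared Hellinger distance between the laws at $u$ and $u'$ is at most $(u-u')^2$ times this bound. Clipping from below cannot increase it. Squared Hellinger distance is subadditive over independent pixels. Hence, given layers satisfying (18), its value between the laws of $\tilde z$ and $z'$ is at most

$$Ck^2e^{\kappa k}e^{-(1-\delta/2)\kappa T}\le CT^2e^{-\delta\kappa T/2}\to0 .$$

This proves the total variation property.

In both cases $k\ge(1-2\delta)\min\{L,T\}-1$. Letting $\delta\to0$ completes the proof. $\square$

### A.5. Proofs of the theorems

*Proof of Theorems 3.1–3.4.* Theorem 3.3 follows from Proposition A.3.2, because $y(x)-h_k=S_k(x)$ has mean $0$ and variance $vk$.

Under the hypotheses of Theorem 3.2 we have $T\sim t$. That theorem therefore follows from Propositions A.2.3 and A.4.1 and the central limit theorem for $S_{\lceil t\rceil}(x)$.

Proposition A.4.1 is the lower bound in Theorem 3.1. For the upper bound, fix $\varepsilon\in(0,1]$. If $L\le(1+2\varepsilon)T$, the constant estimate $h$ has error $vL\le(1+2\varepsilon)v\min\{L,T\}$. Otherwise, use Theorem 3.2 when $t\ge h^{0.7}$ and Theorem 3.3 when $t<h^{0.7}$. Then let $\varepsilon\to0$.

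In model (9), $H$ is a fixed linear function, so $t$ is proportional to $h$. Only Propositions A.2.3 and A.4.1 are then needed, and both cover this model. This proves Theorem 3.4. $\square$

*Proof of Theorem 3.5.* Write $\gamma_0=\gamma(\kappa)$. Concavity of $\gamma$ gives

$$0\le H(k)-\gamma_0k\le\max_{\eta\ge0}\big\{\sqrt{2b\eta}-\gamma'(\kappa)\eta\big\}=\frac{b}{2\gamma'(\kappa)}=o(\sqrt h).$$

Since $a=0$, the variable $K'$ is the variable $K$ of the image $y+\ell/2$. Let $t'=H^{-1}(h+\ell/2)$. Proposition A.2.3 applies to both images. It gives, in $L^2$ and uniformly over pixels,

$$\gamma_0K=y-S_{\lceil t\rceil}+o(\sqrt h),\qquad\gamma_0K'=y+\ell/2-S_{\lceil t'\rceil}+o(\sqrt h).$$

By (W2), $\|\langle S_j\rangle_X\|^2\le v\sum_{i\le j}2^{d(i+1-L)}\le C$ for all $j\le L$. Subtracting the two expansions and averaging yields $\|\gamma_0M-\ell/2\|=o(\sqrt h)$.

By the first assertion of Proposition A.2.3, each pixel has $K'-K\ge\ell/(4\gamma_0)$ w.o.p. By Markov's inequality, w.o.p. at least half of the pixels do. Since $K'\ge K$ everywhere, $M\ge ch$ w.o.p. Also $K(x)\le Ch$ w.o.p. On these events,

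$$|\hat y_{\rm blind}(x)-\gamma_0K(x)|=\frac{K(x)}M\,|\ell/2-\gamma_0M|\le C\,|\ell/2-\gamma_0M| .$$

The exceptional event is negligible, because $\hat y_{\rm blind}\le\ell L$. Hence $\|\hat y_{\rm blind}(x)-\hat y(x)\|=o(\sqrt h)$. Theorem 3.2, with $t\sim h/\gamma_0$, completes the proof. $\square$
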